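\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Stable Critical Points and the Sharp Cluster Count\\of Orthogonal Multi-Head Self-Attention}}
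\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one attention head and identity weights, almost every trajectory of the token flow on the sphere ends in a single cluster. Pendharkar showed that multi-head attention with tied symmetric weights is again a gradient flow, and asked whether its stable critical points are also complete clusters. They need not be. We determine their structure when the $H$ heads are projections onto mutually orthogonal subspaces of dimension at least three.

At every inverse temperature $\beta$, each head either dies or collapses to a ray, and $O(e^\beta)$ heads survive (Theorems~\ref{thm:ray} and~\ref{thm:capacity}). Once $\beta$ exceeds an absolute constant, each surviving head holds exactly one cluster, and all remaining tokens coincide (Theorem~\ref{thm:class}). Consequently, for all sufficiently large $H$, almost every trajectory converges to at most $H+1$ clusters, whatever the temperature and the number of tokens. This bound is attained. The largest number of clusters reached with positive probability is $(1+o(1))e^\beta$ for $1\ll\beta\le\log H$, exactly $H+1$ for $\log H+1\le\beta\le c\sqrt H$, and exactly $H$ for $\beta\ge C\sqrt H$ (Theorem~\ref{thm:count}).
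\end{abstract}

\section{Introduction}

\subsection*{Background}

In the particle model of Geshkovski, Letrouit, Polyanskiy, and Rigollet \cite{GLPR25}, depth is time and the $n$ tokens move on $S^{d-1}$ by ascending an exponential interaction energy. For one head with identity weights the outcome is known: almost every trajectory converges to one cluster, for $d\ge3$ by \cite{MTG18,CRMB24} and for $d=2$ by \cite{PRY25}. Several clusters can persist for a long time \cite{GKPR24}, but they eventually merge.

\subsection*{The critical-point gap}

Pendharkar \cite{Pen26} developed the gradient flow with $H$ heads. That paper found that heads on orthogonal subspaces remain coupled through their \emph{radial shadows}, the components of their outputs along the token. It left the limit of the flow undetermined, and its Open Problem~2 asks whether all stable critical points are complete clusters.

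The coupling makes the heads compete. A token has one unit of squared norm to divide among them, and different tokens can divide it differently. The problem is to find how many divisions can stably coexist. Large-$\beta$ asymptotics at fixed $n$ do not settle this: cluster sizes are arbitrary, and their ratios can offset any factor $e^\beta$.

\subsection*{This paper}

We solve the problem in the orthogonal-head model of \cite{Pen26}. Call a head \emph{live} if some token has a nonzero component in its subspace. For a stable configuration, let $L$ be the number of live heads and $K$ the number of distinct tokens. All constants below are independent of $n$, $H$, and $d$.

\medskip\noindent
\textbf{(i) Ray collapse and head capacity (Theorems~\ref{thm:ray} and~\ref{thm:capacity}).}
Inside each live head, all tokens point the same way. The configuration therefore has rank at most $L$, and $L\le\min(K,\,64e^\beta+256)$.

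\medskip\noindent
\textbf{(ii) Classification (Theorem~\ref{thm:class}).}
For $\beta\ge\beta_0$, each live head has exactly one cluster of \emph{specialists}, within $O(\beta^{-1/2})$ of its subspace. The other tokens, the \emph{generalists}, all coincide. Thus
\[
K\in\{L,\,L+1\}.
\]
Moreover $L\le(1+o(1))e^\beta$, and generalists require $L\ge c\beta^2$.

\medskip\noindent
\textbf{(iii) Sharpness (Theorem~\ref{thm:sharp}).}
Every $L\le\min(H,(1-o(1))e^\beta)$ occurs with $K=L$ from a set of initial data of positive measure, given enough tokens. So does $K=L+1$ when $L/\beta^2$ is large.

\medskip\noindent
\textbf{(iv) The cluster count (Theorem~\ref{thm:count}).}
At every temperature, $K\le\max(H+1,K_0)$ for an absolute constant $K_0$. The maximal number of clusters is not monotone in $\beta$: for large $H$ it grows like $e^\beta$, reaches $H+1$, and then drops to $H$.

\subsection*{What is new}

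Two arguments give the uniformity in $n$ and $H$.
\begin{itemize}[leftmargin=2em]
\item \textbf{A collective instability.} We enlarge one head on all tokens that use it weakly, and pay for this in the other heads. Stability then forces the nonlinear part of the head's output to come from tokens that use it strongly (Lemmas~\ref{lem:support} and~\ref{lem:twoscale}).
\item \textbf{Two-token comparison.} In squared-norm coordinates, the stability inequalities at two distinct tokens of the same type are incompatible. For specialists this follows from convexity. For generalists the leading terms can cancel, and we use a third derivative (Proposition~\ref{prop:gen}).
\end{itemize}

\subsection*{Relation to prior work}

The model and its gradient structure are from \cite{Pen26}. For one head with a non-scalar value matrix, Altafini \cite{Alt25} and Kuehn and Yoon \cite{KY26} study the stability of consensus and antipodal states. The survey \cite{LA26} notes that general clustered equilibria still lack an analytical description. Yi \cite{Yi26} constructs stable states with two and three clusters for causal attention. Gao, Yang, and Chen \cite{GYC26} find many clusters for one head when $n,d\to\infty$ before $t\to\infty$. Massucco et al.\ \cite{MDC26} treat multi-head layers as time-dependent Wasserstein gradient flows. We know of no earlier classification or sharp count of stable clusters for competing heads.

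Four tools are borrowed. The averaged second variation in Theorem~\ref{thm:ray} is that of \cite{MTG18,CRMB24}. Squared-norm coordinates appear in \cite{KY26}. Integrating a third derivative against a parabolic weight between two equilibria is used on the circle in \cite{PRY25}. The invariant cones of Section~\ref{sec:sharp} are in the spirit of the cone collapse of \cite{GLPR25}.

\subsection*{Organization}

Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:ray} and~\ref{sec:capacity} hold at every temperature. Section~\ref{sec:class} proves the classification, Section~\ref{sec:sharp} constructs the attractors, and Section~\ref{sec:count} assembles the count. Sections~\ref{sec:conclusion} and~\ref{sec:open} describe the scope of the results and what remains.

\section{Setup and Notation}\label{sec:setup}

\subsection{Tokens, Energy, and Dynamics}

For $x_1,\dots,x_n\in S^{d-1}$, symmetric matrices $M_1,\dots,M_H$, and $\beta>0$, put
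\[
\E^h=\frac1{2\beta n^2}\sum_{i,j}e^{\beta\langle x_i,M_hx_j\rangle},\qquad
\E_{\mathrm{multi}}=\sum_h\E^h,\qquad
f_i^h=\sum_je^{\beta\langle x_i,M_hx_j\rangle}M_hx_j .
\]
With $P_x^\perp v=v-\langle v,x\rangle x$, the two sphere flows of \cite{Pen26} are
\begin{equation}\label{eq:flow}
\dot x_i=\chi_i\,P_{x_i}^\perp\Big(\sum_hf_i^h\Big),\qquad
\chi_i=\frac1n\quad\text{or}\quad\chi_i=\Big(n\sum_{h,j}e^{\beta\langle x_i,M_hx_j\rangle}\Big)^{-1}.
\end{equation}
All our results hold for both. Each is the gradient ascent of $\E_{\mathrm{multi}}$ for a real-analytic Riemannian metric on $(S^{d-1})^n$.

\begin{definition}[Stable configuration]
A configuration is \textbf{stable} if it is a critical point of $\E_{\mathrm{multi}}$ with negative semidefinite Hessian. Head $h$ is \textbf{live} if $M_hx_i\ne0$ for some $i$, and \textbf{dead} otherwise. A \textbf{cluster} is a maximal set of equal tokens. We write $L$ and $K$ for the numbers of live heads and of clusters.
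\end{definition}

Every trajectory of an analytic gradient flow on a compact manifold converges to a critical point \cite{Loj63}. The initial data whose limit has a positive Hessian eigenvalue form a null set \cite[Lemma~A.1]{GLPR25}. Hence \emph{almost every trajectory of \eqref{eq:flow} converges to a stable configuration}.

\subsection{Conditions on Score Matrices}

\begin{condition}[Orthogonal projection heads]\label{cond:main}
Each $M_h$ is the orthogonal projection onto a subspace $V_h$ of dimension $d_h\ge3$, and the $V_h$ are mutually orthogonal.
\end{condition}

Together with \eqref{eq:flow}, this amounts to Conditions S, V, O, P of \cite{Pen26} and a lower bound on the head dimension. Let $V_0$ be the orthogonal complement of $V_1\oplus\dots\oplus V_H$, possibly zero. We rescale to $\xi_i=\sqrt\beta\,x_i$ and write $\xi_i^h$ for the component in $V_h$. Then
\begin{equation}\label{eq:xi}
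\dot\xi_i=\chi_i(\Phi_i-\lambda_i\xi_i),\qquad
\Phi_i^h=\sum_je^{\langle\xi_i^h,\xi_j^h\rangle}\xi_j^h\quad(h\ge1),\qquad\Phi_i^0=0,
\end{equation}
where $\lambda_i=\sum_h\langle f_i^h,x_i\rangle$ is the total radial shadow. The energy is a positive multiple of $\frac12\sum_{h\ge1}\sum_{i,j}e^{\langle\xi_i^h,\xi_j^h\rangle}$.

\subsection{Standing Assumptions}

Condition~\ref{cond:main} is in force throughout, and Table~\ref{tab:standing} gives the range of each result. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. A term $o(1)$ tends to zero as $\beta\to\infty$, uniformly in $n$, $H$, $d$, the configuration, and all indices.

\begin{table}[H]
\centering
\caption{Temperature range of each main result. No symmetry of the tokens is assumed.}\label{tab:standing}
\begin{tabular}{ll}
\toprule
\textbf{Result}&\textbf{Regime}\\
\midrule
Thm~\ref{thm:ray} (ray collapse), Thm~\ref{thm:capacity} (head capacity)&all $\beta>0$\\
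Thm~\ref{thm:class} (classification)&$\beta\ge\beta_0$, an absolute constant\\
Thm~\ref{thm:sharp} (sharpness)&$\beta\ge\beta_\delta$\\
Thm~\ref{thm:count} (bound on the cluster count)&all $\beta>0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Per-Head Collapse to a Ray}\label{sec:ray}

\begin{theorem}[Ray Collapse]\label{thm:ray}
\emph{(Requires: Condition~\ref{cond:main}; any $\beta>0$.)}
A stable configuration has a live head. There are unit vectors $u_h\in V_h$ such that
\[
\xi_i=\sum_{h\ \mathrm{live}}z_i^hu_h,\qquad z_i^h>0,\qquad\lambda_i>0\qquad\text{for all }i.
\]
In particular, the tokens span a space of dimension at most $L$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Alignment inside a head.}
Fix $h$ and write each nonzero $\xi_i^h$ as $z_ie_i$ with $z_i>0$ and $|e_i|=1$. For $b\in V_h$, move each $e_i$ along the geodesic with initial velocity $P_{e_i}^\perp b$, keeping everything else fixed. For $s=\langle e_i,e_j\rangle$, the sum of $\ddot s$ as $b$ runs over an orthonormal basis of $V_h$ is
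\[
-2(d_h-1)s+2(d_h-2+s^2)=2(1-s)(d_h-2-s)\ge2(1-s)^2 .
\]
The second derivative of $e^{z_iz_js}$ is at least $z_iz_je^{z_iz_js}\ddot s$. Stability therefore forces all $e_i$ to equal one vector $u_h$.

\textbf{Step 2: Positivity.}
If all tokens lay in $V_0$, tilting them towards a common vector of $V_1$ would raise the energy to second order. So some head is live. For each live $h$ and every $i$, the vector $\Phi_i^h$ is a positive multiple of $u_h$. The equation $\Phi_i=\lambda_i\xi_i$ gives $z_i^h>0$, $\lambda_i>0$, and $\xi_i^0=0$.
\end{proof}

If $L=1$, all tokens equal one vector $u_h$, and the theorems below about stable configurations are immediate. Until the end of Section~\ref{sec:class}, we therefore work with a stable configuration whose live heads are $1,\dots,L$, with $L\ge2$.

\subsection{The Reduced Equations}

Write $z_i=(z_i^h)_h\in\R^L$, so that $|z_i|^2=\beta$, and put
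\[
p_i^h=(z_i^h)^2,\qquad q_i^h=\frac{p_i^h}{\beta-p_i^h},\qquad
F_h(z)=\sum_jz_j^he^{zz_j^h},\qquad\mu_h=F_h(0).
\]
For a head $h$ and $z>0$, let $Y$ take the value $zz_j^h$ with probability $z_j^he^{zz_j^h}/F_h(z)$. Set
\[
\tau=\Ex Y=\frac{zF_h'(z)}{F_h(z)},\qquad\nu_r=\Ex Y^r,\qquad y=z\sqrt\beta ,
\]
and let $\tau_i^h$ be the value of $\tau$ at $z_i^h$. We have $0<Y\le y$. The ratio $\tau/z$ is positive and nondecreasing, so $\tau$ is strictly increasing. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mu_h/F_h(z)=\Ex e^{-Y}\ge e^{-\tau}.
\end{equation}
With $w_h(p)=p/F_h(\sqrt p)^2$, criticality reads
\begin{equation}\label{eq:crit}
F_h(z_i^h)=\lambda_iz_i^h,\qquad\text{that is,}\qquad w_h(p_i^h)=\lambda_i^{-2}.
\end{equation}
From $z\,d\nu_r/dz=r\nu_r+\nu_{r+1}-\tau\nu_r$ we obtain, with $p=z^2$,
\begin{equation}\label{eq:w}
\begin{gathered}
2\,\frac{d\tau}{d\log p}=\tau+\nu_2-\tau^2,\qquad
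\frac{pw'}{w}=1-\tau,\qquad
-\frac{2p^2w''}{w}=\nu_2+3\tau-3\tau^2,\\
-\frac{4p^3w'''}{w}=\nu_3+(3-9\tau)\nu_2-3\tau(1-\tau)(1+4\tau).
\end{gathered}
\end{equation}
In particular, $w_h$ increases and is concave while $\tau<1$, and decreases once $\tau>1$.

Writing $t=t_{ij}=z_i^hz_j^h$, the Hessian condition gives
\begin{equation}\label{eq:hess}
\sum_hQ_h(v^h)\le0\quad\text{whenever }v_i\perp z_i\text{ for all }i,
\end{equation}
where
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_h(v)&=\sum_{i,j}(1+t)e^tv_iv_j+\sum_i\lambda_i(\tau_i^h-1)v_i^2\\
&\ge\Big(\sum_iv_i\Big)^2+\sum_i\lambda_i(\tau_i^h-1)v_i^2 .
\end{aligned}
\end{equation}
The inequality holds because $(1+t)e^t$ has nonnegative Taylor coefficients. Since $\lambda_ip_i^h=\sum_jte^t$ and $\lambda_i\tau_i^hp_i^h=\sum_jt^2e^t$, any set $B$ of tokens with complement $S$ satisfies
\begin{equation}\label{eq:scale}
Q_h(z^h1_B)=2\sum_{B\times B}t^2e^t+\sum_{B\times S}t(t-1)e^t .
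\end{equation}

\begin{lemma}[One-token stability]\label{lem:one}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $0\neq\Delta\in\R^L$ and $\sum_h\Delta_h=0$, then $\sum_h(\tau_i^h-1)\Delta_h^2/p_i^h<0$ for every $i$.
\item Each token has $\tau_i^h\ge1$ for at most one $h$, and $\tau_i^h<1+q_i^h=\beta/(\beta-p_i^h)$ for all $h$.
\item If $z_i\ne z_j$ and $\lambda_i\ge\lambda_j$, then $p_i^h>p_j^h$ for exactly one head $h$, and $\tau_i^h>1$ for this head.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), move only token $i$, with $v_i^h=\Delta_h/z_i^h$, and use \eqref{eq:hess} and \eqref{eq:Q}. For (b), first take $\Delta$ supported on two heads. Then take $\Delta_h=p_i^h$ and $\Delta_k=-q_i^hp_i^k$ for $k\ne h$, and use $\tau_i^k\ge0$. For (c), some head has $p_i^h>p_j^h$ because $|z_i|=|z_j|$. Since $w_h(p_i^h)\le w_h(p_j^h)$, any such head has $\tau_i^h>1$, and it is unique by (b).
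\end{proof}

\section{Head Capacity}\label{sec:capacity}

Put $\theta_i=1/\lambda_i$, $\theta(S)=\sum_{i\in S}\theta_i$, $\eps=1-\sum_i\theta_i$, and $g_i^h=F_h(z_i^h)-\mu_h>0$. Summing $z_i^h=\theta_i(\mu_h+g_i^h)$ over $i$ gives
\begin{equation}\label{eq:budget}
\sum_i\theta_ig_i^h=\eps\mu_h .
\end{equation}
Hence $\eps>0$: \emph{the reciprocals of the radial shadows sum to less than one}. We will show that all but a bounded number of live heads use at least $ce^{-\beta}$ of this budget each. Define
\[
S_h=\{j:z_j^h\ge\sqrt\beta/4\},\qquad m_h=\sum_{j\in S_h}z_j^h,\qquad
\N_h=\sum_{i,j\notin S_h}t^2e^t,\qquad
\rho_h=\frac{\mu_h^2}{\sum_{k\ne h}\mu_k^2}.
\]

\begin{lemma}[Collective stability]\label{lem:support}
Every live head satisfies $\N_h\le e\mu_hm_h$ and $\eps\mu_h\le e^2m_h$. In particular, $S_h\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $S=S_h$, and let $B$ be its complement, on which $q_i^h<1/15$. A prime denotes a vector of $\R^L$ with coordinate $h$ removed. Put
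\[
A=\sum_{i\in B}\theta_i(\mu_h+g_i^h)g_i^h=\sum_{i\in B}\sum_jt(e^t-1).
\]
By \eqref{eq:budget},
\begin{equation}\label{eq:A}
\sum_{i\in B}\theta_i(g_i^h)^2+(\eps+\theta(S))\mu_h^2=A+\mu_hm_h .
\end{equation}
We take $v^h=z^h1_B$ and $v_i=0$ on $S$. In Steps 1 and 2 we choose $v_i'$ on $B$ so that $v_i\perp z_i$ and
\begin{equation}\label{eq:cost}
-\sum_{k\ne h}Q_k(v^k)\le A+\mu_hm_h .
\end{equation}

\textbf{Step 1: Free compensation.}
Suppose each $i\in B$ has a head $k\ne h$ with $\tau_i^k\ge1$. Put $v_i^k=-p_i^h/z_i^k$ in that head, and set the other coordinates of $v_i'$ to zero. Then \eqref{eq:Q} gives $Q_k\ge0$ for all $k\ne h$.

\textbf{Step 2: Compensation along the mean.}
Otherwise some $i\in B$ has $\tau_i^k<1$ for all $k\ne h$. By \eqref{eq:jensen}, $\lambda_i|z_i'|\le e|\mu'|$, while $\lambda_iz_i^h\ge\mu_h$. Thus $\rho:=\rho_h\le e^2/15<1/2$.

For each $i\in B$, put $\psi_i=\lambda_iz_i'=\mu'+g_i'$ and define
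\[
\lambda_iv_i'=\zeta+\gamma_i\psi_i,\qquad\zeta=-\rho\mu',\qquad
\gamma_i|\psi_i|^2=\rho\langle\mu',g_i'\rangle-g_i^h(2\mu_h+g_i^h).
\]
Since $\rho|\mu'|^2=\mu_h^2$, this makes $v_i\perp z_i$. The last expression is a difference of nonnegative terms. Using $|\psi_i|^2\ge4\langle\mu',g_i'\rangle$ and $(\mu_h+g_i^h)^2=q_i^h|\psi_i|^2$, we get
\[
\gamma_i^2|\psi_i|^2\le\tfrac14\rho^2\langle\mu',g_i'\rangle+4q_i^h(g_i^h)^2 .
\]
Now use \eqref{eq:Q}, the inequality $|u|^2\ge2\langle\zeta,u\rangle-|\zeta|^2$, the identity \eqref{eq:budget}, and $|\zeta|^2=\rho\mu_h^2$:
\begin{align*}
-\sum_{k\ne h}Q_k
&\le\sum_i\lambda_i|v_i'|^2-\Big|\sum_iv_i'\Big|^2
\le\sum_i\theta_i|\lambda_iv_i'-\zeta|^2+\eps|\zeta|^2\\
&\le\sum_{i\in B}\theta_i(g_i^h)^2+\tfrac54\rho\,(\eps+\theta(S))\mu_h^2 .
\end{align*}
With \eqref{eq:A}, this proves \eqref{eq:cost}.

\textbf{Step 3: Compare gain and cost.}
From \eqref{eq:hess}, \eqref{eq:scale}, \eqref{eq:cost}, and $e^t-1\le te^t$,
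\[
2\N_h+\sum_{B\times S}t(t-1)e^t\le A+\mu_hm_h,\qquad
A\le\N_h+\sum_{B\times S}t(e^t-1).
\]
Eliminate first $A$ and then $\N_h$, and use $\sum_{B\times S}t\le\mu_hm_h$:
\begin{align*}
\N_h&\le\mu_hm_h+\sum_{B\times S}t\big[(2-t)e^t-1\big]\le e\mu_hm_h,\\
A&\le\mu_hm_h+\sum_{B\times S}t\big[(3-t)e^t-2\big]\le(e^2-1)\mu_hm_h .
\end{align*}
Finally, \eqref{eq:A} gives $\eps\mu_h^2\le e^2\mu_hm_h$.
\end{proof}

Since $\N_h=\sum_{r\ge0}\big(\sum_{j\notin S_h}(z_j^h)^{r+2}\big)^2/r!$, applying Cauchy--Schwarz to the power series in $z$ yields
\begin{equation}\label{eq:CS}
\sum_{j\notin S_h}(z_j^h)^2e^{zz_j^h}\le\sqrt{\N_h}\,e^{z^2/2},\qquad
\sum_{j\notin S_h}z_j^h(e^{zz_j^h}-1)\le\sqrt{\N_h}\,e^{z^2/2}.
\end{equation}
For $0\le z\le\sqrt\beta$ it follows that
\begin{equation}\label{eq:Fupper}
F_h(z)\le\mu_h+m_he^\beta+\sqrt{e\mu_hm_he^\beta}\le2(\mu_h+m_he^\beta).
\end{equation}
Call a live head \textbf{dominated} if $F_h(z_j^h)\ge4\mu_h$ for all $j\in S_h$.

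\begin{lemma}[Cost of a head]\label{lem:dom}
At most $256$ live heads are not dominated. Every dominated head has $\theta(S_h)\ge e^{-\beta}/4$, and
\begin{equation}\label{eq:eps}
\eps^2\gtrsim e^{-\beta}\sum_{h\ \mathrm{dominated}}\theta(S_h).
\end{equation}
\end{lemma}

\begin{proof}
For $j\in S_h$ we have $F_h(z_j^h)=\lambda_jz_j^h\ge\lambda_j|z_j|/4\ge|\mu|/4$. So $h$ is dominated unless $\mu_h>|\mu|/16$, which holds for at most $256$ heads.

Let $h$ be dominated. By \eqref{eq:Fupper}, $F_h(z_j^h)\le4m_he^\beta$ on $S_h$. Summing $\theta_j=z_j^h/F_h(z_j^h)$ gives $\theta(S_h)\ge e^{-\beta}/4$. Also $g_j^h\ge\frac3{16}|\mu|$ on $S_h$, so \eqref{eq:budget} gives $\eps\mu_h\ge\frac3{16}|\mu|\,\theta(S_h)$. Square this and sum over the dominated heads.
\end{proof}

\begin{theorem}[Head Capacity]\label{thm:capacity}
\emph{(Requires: Condition~\ref{cond:main}; any $\beta>0$.)}
Every stable configuration has $L\le K$ and $L\le64e^\beta+256$. If $\beta\le1$, then $K=L=1$.
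\end{theorem}

\begin{proof}
If $L>K$, there is $\alpha\ne0$ with $\sum_h\alpha_hp_i^h=0$ for all $i$. By \eqref{eq:scale} with $S=\emptyset$, the vector $v^h=\alpha_hz^h$ violates \eqref{eq:hess}.

A token belongs to at most $16$ sets $S_h$, so $\sum_h\theta(S_h)\le16$. Lemma~\ref{lem:dom} gives the second bound. If $\beta\le1$, then $\tau_i^h\le\beta\le1$ for all $i,h$, and Lemma~\ref{lem:one}(c) excludes distinct tokens.
\end{proof}

\begin{remark}[Head death and per-head monotonicity]
Expanding the exponential shows that $\E^h\ge1/(2\beta)$, with equality exactly when $h$ is dead. If $H>64e^\beta+256$, or if $H\ge2$ and $\beta\le1$, then along almost every trajectory some $\E^h$ starts above this minimum and converges to it. In these regimes, the per-head monotonicity that \cite{Pen26} proves under Radial Dominance almost never lasts for all time.
\end{remark}

\section{Classification of Stable Critical Points}\label{sec:class}

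\begin{definition}[Specialists and generalists]
Token $i$ is a \textbf{specialist} of head $h$ if $\|M_hx_i\|^2>0.999$. It is a \textbf{generalist} if it is a specialist of no head. We denote these sets of tokens by $T_h$ and $G$.
\end{definition}

A specialist of $h$ has $q_i^h>999$. By Lemma~\ref{lem:one}(b), a generalist has $\tau_i^h<1000$ in every head.

\begin{theorem}[Classification]\label{thm:class}
\emph{(Requires: Condition~\ref{cond:main}; $\beta\ge\beta_0$; any $n$ and $H$.)}
There is an absolute constant $\beta_0$ such that every stable configuration with $\beta\ge\beta_0$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item The specialists of each live head form exactly one cluster, on which $\|M_hx_i\|^2\ge1-C/\beta$.
\item The generalists form at most one cluster. Hence $K\in\{L,L+1\}$.
\item $L\le(1+o(1))e^\beta$. If $K=L+1$, then $L\ge c\beta^2$.
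\end{enumerate}
\end{theorem}

In the rest of this section, $\beta$ exceeds a sufficiently large absolute constant.

\subsection{Separation of Scales}

\begin{lemma}[Two scales]\label{lem:twoscale}
For every live head and $0<z\le\sqrt\beta$, we have $\Ex[Y;\,Y<y/8]=o(1)$. Consequently,
\begin{equation}\label{eq:nu2}
\nu_2\ge\tfrac y8\,(\tau-o(1)).
\end{equation}
If also $z\ge\sqrt\beta/4$, then
\begin{equation}\label{eq:prob}
\Prob(Y<y/8)=\frac{\mu_h}{F_h(z)}+o(1),\qquad
\tau\ge\frac y8\Big(1-\frac{\mu_h}{F_h(z)}-o(1)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\sqrt\beta/8$ and $U(z)=\sum_{j:\,z_j^h<b}(z_j^h)^2e^{zz_j^h}$. The expectation equals $zU(z)/F_h(z)$. Since $F_h(z)\ge\mu_h$ and $F_h(z)\ge m_he^{2bz}$, we have $F_h(z)\ge\sqrt{\mu_hm_h}\,e^{bz}$.

For $z\le b$, Lemma~\ref{lem:support} and \eqref{eq:CS} bound the expectation by $\sqrt e\,ze^{-bz/2}\lesssim1/b$. For $z\ge b$, use $U(z)\le e^{b(z-b)}U(b)$ to bound it by $\sqrt{e\beta}\,e^{-b^2/2}$.

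The inequality $Y^2\ge yY/8$ on $\{Y\ge y/8\}$ gives \eqref{eq:nu2}. For \eqref{eq:prob}, use the equality in \eqref{eq:jensen}, with $1-Y\le e^{-Y}\le1$ on $\{Y<y/8\}$ and $e^{-Y}\le e^{-\beta/32}$ elsewhere.
\end{proof}

\begin{lemma}[Gap]\label{lem:gap}
Every $j\in T_h$ satisfies $\mu_h/F_h(z_j^h)=o(1)$, $\tau_j^h\gtrsim\beta$, and $\beta-p_j^h\le C$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Two observations.}
By \eqref{eq:prob} and Lemma~\ref{lem:one}(b),
\begin{equation}\label{eq:dagger}
j\in S_k\ \text{ and }\ F_k(z_j^k)\ge2\mu_k\quad\Longrightarrow\quad\tau_j^k\gtrsim\beta\ \text{ and }\ \beta-p_j^k\le C.
\end{equation}
Since $\lambda_jz_j^l\ge\mu_l$ for all $l$, we also have
\begin{equation}\label{eq:ratio}
\mu_k/F_k(z_j^k)\le(\rho_k/q_j^k)^{1/2}.
\end{equation}

\textbf{Step 2: The case $\rho_h\le81$.}
Here \eqref{eq:ratio} verifies the hypothesis of \eqref{eq:dagger}. So $q_j^h\gtrsim\beta$, and a second use of \eqref{eq:ratio} finishes the proof.

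\textbf{Step 3: The case $\rho_h>81$.}
Now $\rho_k<1/81$ for $k\ne h$. On $S_k$ we have $q_j^k\ge1/15$, and $\sqrt{15/81}<1/2$. As in Step~2, $S_k=T_k$ and $k$ is dominated. In particular, $S_k$ is disjoint from $S_h$.

A token $j$ outside $\bigcup_{k\ne h}S_k$ has $\tau_j^k<16/15$ for all $k\ne h$, so $\lambda_jz_j^k\le3\mu_k$ by \eqref{eq:jensen}. Hence $q_j^h\ge\rho_h/9>9$, that is, $p_j^h>0.9\beta$. These tokens therefore make up $S_h$, and on this set $F_h(z_j^h)\ge m_he^{0.9\beta}$.

It follows that $\theta(S_h)\le e^{-0.9\beta}$. By \eqref{eq:eps}, $\eps^2\gtrsim e^{-\beta}(1-\eps-e^{-0.9\beta})$, so $\eps\gtrsim e^{-\beta/2}$. Lemma~\ref{lem:support} now gives $F_h(z_j^h)\gtrsim e^{0.4\beta}\mu_h$ on $S_h$, and \eqref{eq:dagger} applies.
\end{proof}

\subsection{At Most One Specialist Cluster per Head}

\begin{proposition}\label{prop:spec}
All specialists of a given head coincide.
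\end{proposition}

\begin{proof}
Suppose $i,j\in T_h$, $z_i\ne z_j$, and $\lambda_i\ge\lambda_j$. Put $\Delta_k=p_i^k-p_j^k$. Both tokens have $\tau>1$ in head $h$, and hence $\tau<1$ in the others. By Lemma~\ref{lem:one}(c), $\Delta_h>0$ and $\Delta_k\le0$ for $k\ne h$. For $k\ne h$, the function $w_k$ is concave on $[p_i^k,p_j^k]$.

\textbf{Step 1: $w_h$ is convex on $[p_j^h,p_i^h]$.}
On this interval, Lemma~\ref{lem:gap} and \eqref{eq:prob} give $\Prob(Y<y/8)=o(1)$ and $\tau\gtrsim y\gtrsim\beta$. Therefore $\Ex(Y-y/8)(Y-y)\le o(y^2)$, and
\[
\nu_2\le\tfrac98y\tau-\tfrac18y^2+o(y^2)\le\big(\tfrac{81}{32}+o(1)\big)\tau^2<3\tau^2-3\tau .
\]
By \eqref{eq:w}, $w_h''>0$.

\textbf{Step 2: An unstable direction.}
With $\omega=\lambda_i^{-2}-\lambda_j^{-2}$, convexity gives $w_h'(p_j^h)\Delta_h\le\omega$, and concavity gives $w_k'(p_j^k)\Delta_k\ge\omega$ for $k\ne h$. Hence
\[
\lambda_j^{-2}\sum_k(1-\tau_j^k)\frac{\Delta_k^2}{p_j^k}=\sum_kw_k'(p_j^k)\Delta_k^2\le\omega\sum_k\Delta_k=0,
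\]
contrary to Lemma~\ref{lem:one}(a).
\end{proof}

\subsection{At Most One Generalist Cluster}

\begin{proposition}\label{prop:gen}
All generalists coincide.
\end{proposition}

\begin{proof}
Suppose $i,j\in G$, $z_i\ne z_j$, and $\sigma:=\lambda_i^2/\lambda_j^2-1\ge0$. Write
\[
p_k=p_i^k,\qquad\Delta_k=p_i^k-p_j^k,\qquad s_k=p_j^k/p_k,\qquad r_k=|s_k-1|,\qquad\kappa_k=\tau_i^k-1 .
\]
By Lemma~\ref{lem:one}, one head $h$ has $\Delta_h,\kappa_h>0$, and the others have $\Delta_k\le0$ and $-1<\kappa_k<0$. Let $I_k$ be the interval between $1$ and $s_k$, and define
\[
\phi_k(s)=-\lambda_i^2w_k(sp_k),\qquad\text{so that}\qquad
\phi_k(1)=-1,\quad\phi_k(s_k)=-1-\sigma,\quad\phi_k'(1)=\kappa_k .
\]
We regard $\tau,\nu_r,y$ as functions of $s$ through $z^2=sp_k$. On $I_k$ we have $\tau<1000$.

\textbf{Step 1: The intervals are short.}
Suppose a generalist has squared coordinate $p$ in head $k$, with $\tau=\bar\tau\ge1$ there. Let $p^*\le p$ be the maximizer of $w_k$, at which $\tau=1$. Since $\tau/z$ is nondecreasing, $p^*\ge p/\bar\tau^2\gtrsim p$. On $[p^*,p]$, \eqref{eq:w} and \eqref{eq:nu2} show that the derivative of $\tau$ in the logarithmic variable is at least $\frac12\max(1,cy-C)\gtrsim\sqrt{\beta p}$. Also $\bar\tau-1\lesssim p/\beta$ by Lemma~\ref{lem:one}(b). Integrating the formula for $w'/w$,
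\[
\log\frac{w_k(p^*)}{w_k(p)}\lesssim\frac{(\bar\tau-1)^2}{\sqrt{\beta p}}\lesssim\frac1\beta .
\]
Applied to token $i$ and head $h$, this gives $\sigma=o(1)$. For every $k$, either $\phi_k$ is monotone on $I_k$, or the estimate applies to the right endpoint. So $\phi_k=-1+o(1)$ on $I_k$, and unimodality gives $\int_{I_k}|1-\tau|\,d\log s=o(1)$.

Fix $\eta\in(0,\frac12]$. Since $d\tau/d\log s\ge\tau/2$, the part of $I_k$ where $|1-\tau|\le\eta$ has logarithmic length at most $8\eta$. The rest has logarithmic length $o(1)/\eta$. Hence $r_k=o(1)$, uniformly in $k$.

\textbf{Step 2: Differential inequalities.}
We claim that on $I_k$,
\begin{equation}\label{eq:ode}
\tau+\nu_2\lesssim\phi_k''\lesssim\tau+\nu_2,\qquad
\phi_k'''\ge c(\phi_k'')^2-C\phi_k'' .
\end{equation}
By \eqref{eq:w} and Step~1, $\phi_k''=(\frac12+o(1))(\nu_2+3\tau-3\tau^2)$. Where $\tau\le5/4$, the last factor is at least $(\tau+\nu_2)/5$, because $\nu_2\ge\tau^2$. If $\tau>5/4$ at some point, Lemma~\ref{lem:one}(b) shows that the token at the right endpoint has squared coordinate above $\beta/5$. At that point $y\gtrsim\beta$, so $\nu_2\gtrsim\beta$ by \eqref{eq:nu2}, and $3\tau^2$ is negligible. This proves the first claim. The second follows from \eqref{eq:w}, $\tau<1000$, and $\nu_3\ge\nu_2^2/\tau$.

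\textbf{Step 3: Combine the two stability inequalities.}
Define
\begin{align*}
a_k&=\phi_k(s_k)-\phi_k(1)-\phi_k'(1)(s_k-1)=\kappa_k\Delta_k/p_k-\sigma=|\kappa_k|r_k-\sigma,\\
D_k&=r_k\int_{I_k}|s-1|\,|s-s_k|\,\phi_k'''(s)\,ds .
\end{align*}
By \eqref{eq:ode}, $a_k\ge0$ and $a_h>0$. Integrating by parts twice,
\[
p_kD_k=p_kr_k^2\big(\kappa_k+\phi_k'(s_k)\big)-2\sigma\Delta_k .
\]
Lemma~\ref{lem:one}(a) at token $j$ gives $\sum_kp_kr_k^2\phi_k'(s_k)<0$. At token $i$, apply it to the zero-sum vector whose entries are $p_k/\kappa_k$ for $k\ne h$. This gives $\sum_kp_k/\kappa_k>0$, and so
\[
\sum_k\frac{p_k}{\kappa_k}(a_k-a_h)^2
=\sum_kp_kr_k^2\kappa_k+(\sigma+a_h)^2\sum_k\frac{p_k}{\kappa_k}
\ge\sum_kp_kr_k^2\kappa_k .
\]
Combining these facts with $\sum_k\Delta_k=0$, we obtain
\begin{equation}\label{eq:key}
p_hD_h+\sum_{k\ne h}p_kJ_k\le0,\qquad J_k:=D_k+\frac{(a_k-a_h)^2}{|\kappa_k|}.
\end{equation}

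\textbf{Step 4: Bound $D_k$ from below.}
By \eqref{eq:ode}, $\phi_k'''\ge c(\phi_k'')^2-C$, and $e^{Cs}\phi_k''$ is nondecreasing. The latter implies, for $k\ne h$,
\[
a_k=r_k^2\int_0^1(1-u)\phi_k''(1+r_ku)\,du\lesssim r_k^2\int_0^1u(1-u)\phi_k''(1+r_ku)\,du .
\]
Since $D_k=r_k^4\int_0^1u(1-u)\phi_k'''(1\pm r_ku)\,du$, Jensen's inequality gives
\begin{equation}\label{eq:D}
D_k\ge ca_k^2-Cr_k^4\quad(k\ne h),\qquad D_h\ge-Cr_h^4 .
\end{equation}

\textbf{Step 5: Bound $a_h$ from below.}
Put $y_h=\sqrt{\beta p_h}\ge\tau_i^h>1$, and let $0\le u\le r_h$. If $\tau\ge1/2$ at $1-u$, then $\phi_h''\gtrsim y_h$ on $[1-u,1]$ by \eqref{eq:nu2}. Otherwise $\phi_h'(1-u)\le-1/4$. In both cases $\phi_h'(1)-\phi_h'(1-u)\gtrsim\min(y_hu,1)$. Integration gives $a_h\gtrsim\min(y_hr_h^2,r_h)$. Therefore
\begin{equation}\label{eq:ah}
r_h\lesssim\sqrt{a_h}\,\big(y_h^{-1/2}+r_h^{1/2}\big)\lesssim\sqrt{a_h},\qquad
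\sigma\le\kappa_hr_h\lesssim\sqrt{a_h}.
\end{equation}

\textbf{Step 6: Reach a contradiction.}
Let $\Lambda$ be a large absolute constant, and let $k\ne h$. Suppose first that $r_k\ge\Lambda\sqrt{a_h}$. If $\tau_i^k\ge1/2$, then $\phi_k''\gtrsim1$ on $I_k$. Otherwise $a_k\ge r_k/2-\sigma\ge r_k/4$. Either way $a_k\gtrsim r_k^2$, with a constant independent of $\Lambda$. Hence $a_k\ge2a_h$, and
\[
\frac{(a_k-a_h)^2}{|\kappa_k|}\ge\frac{r_ka_k^2}{4(\sigma+a_k)}\gtrsim r_k^4\min(\Lambda,1/r_k).
\]
For $\Lambda$ and then $\beta$ large, this absorbs the negative term in \eqref{eq:D}, and $J_k\ge ca_h^2$. If instead $r_k<\Lambda\sqrt{a_h}$, then
\[
J_k\ge ca_k^2+(a_k-a_h)^2-Cr_k^4\ge c'a_h^2-C\Lambda^3r_ka_h^{3/2}.
\]
Also $D_h\ge-Cr_ha_h^{3/2}$. Insert these bounds into \eqref{eq:key}, using $\sum_{k\ne h}p_k\ge\beta/1000$ and $\sum_kp_kr_k=2p_hr_h$. With \eqref{eq:ah}, we find
\[
\beta\lesssim\frac{p_hr_h}{\sqrt{a_h}}\lesssim p_h^{3/4}\beta^{-1/4}+p_hr_h^{1/2}\le\sqrt\beta+o(\beta).
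\]
This is impossible for large $\beta$.
\end{proof}

\subsection{Completion of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By Lemma~\ref{lem:gap} and Propositions~\ref{prop:spec} and~\ref{prop:gen}, it remains to show that each live head has a specialist and to prove (c). If $G\ne\emptyset$, let the subscript $*$ denote any of its tokens.

For $j\in T_k$, \eqref{eq:crit} gives $\lambda_j\ge|T_k|e^{p_j^k}$, so $\theta(T_k)\lesssim e^{-\beta}$. Moreover $T_k\subseteq S_k\subseteq T_k\cup G$, and $G$ meets at most $16$ of the sets $S_k$. Every other live head has $S_k=T_k$ and is dominated.

\textbf{Step 1: A head without specialists.}
Suppose $h$ is live and $T_h=\emptyset$. Then $S_h=G\ne\emptyset$. Write $p=p_*^h\ge\beta/16$, $q=q_*^h$, and $F=F_h(z_*^h)$. Since $\tau_*^h<1000$, \eqref{eq:prob} gives $F=(1+o(1))\mu_h$. Also $F\ge m_he^p$. Hence $\theta(G)=m_h/F\le e^{-p}$, and $\eps\lesssim e^{-p}$ by Lemma~\ref{lem:support}.

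The sum in \eqref{eq:eps} is therefore at least $1-o(1)$, so $\eps\gtrsim e^{-\beta/2}$. It follows that $p\le\beta/2+C$, that $q\le1+o(1)$, and that $\theta(T_k)=o(\eps)$ for all $k$.

\textbf{Step 2: Such a head is unstable.}
Take $v^h=z^h$. By \eqref{eq:scale} and \eqref{eq:budget},
\[
Q_h=2\sum_{i,j}t^2e^t\ge2\sum_iz_i^hg_i^h\ge2\eps\mu_h^2 .
\]
For $k\ne h$ put $\zeta_k=-q\lambda_*z_*^k$, so that $|\zeta|^2=qF^2\le(1+o(1))\mu_h^2$. Set $v_i^k=\theta_i\zeta_k$ for $i\notin T_k$. Then $v_i\perp z_i$ on $G$. For $i\in T_k$, choose the remaining coordinate $v_i^k$ so that $v_i\perp z_i$. As $\tau_i^k\ge2$ on $T_k$, \eqref{eq:Q} gives
\begin{align*}
Q_k&\ge-\zeta_k^2+\sum_{i\notin T_k}\big(2\zeta_kv_i^k-\lambda_i(v_i^k)^2\big)+\sum_{i\in T_k}\big(2\zeta_kv_i^k+\lambda_i(v_i^k)^2\big)\\
&\ge-(\eps+2\theta(T_k))\,\zeta_k^2 .
\end{align*}
The sum over all heads is at least $(1-o(1))\eps\mu_h^2>0$, contrary to \eqref{eq:hess}. This proves (a) and (b).

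\textbf{Step 3: Sharp capacity.}
If $S_k=T_k$ and $j\in T_k$, then Lemma~\ref{lem:gap} and the first inequality in \eqref{eq:Fupper} give $F_k(z_j^k)\le(1+o(1))m_ke^\beta$. So $\theta(T_k)\ge(1-o(1))e^{-\beta}$ for at least $L-16$ heads. Since $\sum_i\theta_i<1$, we get $L\le(1+o(1))e^\beta$.

\textbf{Step 4: Generalists need many heads.}
Suppose $G\ne\emptyset$. We may assume $L\le\beta^2$, so that $\theta(G)+\eps=1-\sum_k\theta(T_k)\ge1/2$. For each live $k$, \eqref{eq:budget} gives $\theta(G)g_*^k\le\eps\mu_k$, and \eqref{eq:jensen} gives $\eps g_*^k\lesssim\eps\mu_k$. Thus $g_*^k\lesssim\eps\mu_k\lesssim m_k$. On the other hand, $g_*^k\ge m_kz_*^k\sqrt\beta/4$. Hence $p_*^k\lesssim1/\beta$, and summing over $k$ gives $L\gtrsim\beta^2$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\begin{theorem}[Attractors with Many Clusters]\label{thm:sharp}
\emph{(Requires: Condition~\ref{cond:main}; builds on Theorem~\ref{thm:class}.)}
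For each $\delta\in(0,1)$ there is $\beta_\delta$ such that the following holds whenever $\beta\ge\beta_\delta$ and $1\le\ell\le\min(H,(1-\delta)e^\beta)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $n\ge\ell$, then almost every trajectory from some nonempty open set converges to a configuration with $K=L=\ell$.
\item If $n\ge\ell+1$ and $\ell\ge(27\beta/\delta)^2$, the same holds with $L=\ell$ and $K=\ell+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $o(1)$ may depend on $\delta$.

\textbf{Step 1: Choose cones.}
In case (b), set one token $*$ aside. Divide the other tokens into groups $A_1,\dots,A_\ell$ with sizes $n_h\in[N/2,N]$, for some integer $N\ge1$. Fix unit vectors $u_h\in V_h$ and put $R=3/\delta$. Let $\omega_k=1$ for $1\le k\le\ell$, and $\omega_k=1/H$ for the other $k\in\{0,\dots,H\}$. Define closed convex cones, each with nonempty interior:
\begin{align*}
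\mathcal C&=\{\xi:\langle\xi^h,u_h\rangle\ge(1-\beta^{-2})|\xi^h|\text{ for }1\le h\le\ell\},\\
\mathcal C_h&=\{\xi\in\mathcal C:|\xi^k|\le\omega_kR(N/n_h)e^{-\beta}\langle\xi^h,u_h\rangle\text{ for all }k\ne h\},\\
\mathcal C_*&=\{\xi\in\mathcal C:|\xi^k|\le9R\omega_k\langle\xi^h,u_h\rangle\text{ for all }k\text{ and }1\le h\le\ell\}.
\end{align*}
Assign $\mathcal C_h$ to the tokens of $A_h$, and $\mathcal C_*$ to $*$.

\textbf{Step 2: The forces lie in the cones.}
Suppose every token lies in its cone. For $i\in A_h$, we have $|\xi_i^k|\le2R\omega_k\sqrt\beta e^{-\beta}$ when $k\ne h$. Since $\sum_k\omega_k^2\le\ell+1$, this gives $|\xi_i^h|^2=\beta-o(1)$. Hence $\langle\xi_i^h,\xi_j^h\rangle=\beta-o(1)$ for $i,j\in A_h$. In case (b), $|\xi_*^k|\le9R\omega_k\sqrt{\beta/\ell}\le\omega_k/\sqrt\beta$. For every $k$, therefore,
\[
\sum_j|\xi_j^k|\le\omega_kN\sqrt\beta\,(2+R\ell e^{-\beta})\le\omega_kN\sqrt\beta\,(R-1).
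\]
Each $\Phi_i$ lies in $\mathcal C$ by convexity. For $i\in A_h$ and $k\ne h$,
\[
|\Phi_i^k|\le(1+o(1))\,\omega_kN\sqrt\beta\,(R-1),\qquad
\langle\Phi_i^h,u_h\rangle\ge(1-o(1))\,n_h\sqrt\beta\,e^\beta ,
\]
so $\Phi_i\in\mathcal C_h$. Likewise $|\Phi_*^k|\le e\,\omega_kN\sqrt\beta R$ for all $k$, and $\langle\Phi_*^h,u_h\rangle\ge N\sqrt\beta/3$ for $1\le h\le\ell$. So $\Phi_*\in\mathcal C_*$.

\textbf{Step 3: Invariance and the limit.}
By \eqref{eq:xi} and variation of constants, $\xi_i(t)$ is a positive multiple of $\xi_i(0)$ plus a positively weighted integral of $\Phi_i$ over $[0,t]$. If all tokens start in the interiors of their cones, there is consequently no first time at which one reaches the boundary.

Almost every such trajectory converges to a stable configuration with each token in its cone. In that configuration the tokens of $A_h$ are specialists of $h$, and $*$ is a generalist. Theorem~\ref{thm:class} now determines $L$ and $K$.
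\end{proof}

Already the case $\ell=2$ answers Open Problem~2 of \cite{Pen26} in the negative.

\section{The Cluster Count at All Temperatures}\label{sec:count}

\begin{proposition}[Bounded $\beta$]\label{prop:bounded}
There is an absolute constant $K_0$ such that every stable configuration with $\beta\le\beta_0$ has $K\le K_0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Pass to a limit.}
Suppose $K\to\infty$ along a sequence of stable configurations, with $n,H,d$ allowed to vary. By Theorem~\ref{thm:capacity}, we may assume that $L$ is constant and $\beta\to\hat\beta\in[1,\beta_0]$. Each $F_k/|\mu|$ is the integral of $e^{zs}$ against a positive measure on $[0,\sqrt{\beta_0}]$ of mass at most one. Along a subsequence, it converges locally uniformly on $\mathbb C$ to a function $\hat F_k$ of the same form.

By \eqref{eq:crit}, each cluster gives a different solution $(z,\vartheta)=(z_i,|\mu|\theta_i)$ of
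\[
z^k=\vartheta F_k(z^k)/|\mu|\quad(1\le k\le L),\qquad\sum_k(z^k)^2=\beta ,
\]
with $e^{-\beta}\le\vartheta/\sqrt\beta\le1$. By compactness there is a point $(\hat z,\hat\vartheta)$ such that the number of solutions in each of its neighborhoods is unbounded along the sequence.

\textbf{Step 2: Eliminate $z$.}
The function $\hat\vartheta\hat F_k(z)-z$ vanishes at $\hat z^k$ to order one or two, because $\hat F_k'>0$ implies $\hat F_k''>0$. Let $\vartheta$ range over a small complex disc about $\hat\vartheta$. By Rouch\'e's theorem, the $k$th equation has that many roots near $\hat z^k$, both in the limit and far along the sequence.

Let $\Pi(\vartheta)$ be the product of $\sum_k(z^k)^2-\beta$ over all choices of one such root for each $k$. It is symmetric in the roots of each equation. So it is holomorphic and converges locally uniformly to the corresponding product $\hat\Pi$. If $\hat\Pi\not\equiv0$, Hurwitz's theorem bounds the number of zeros of $\Pi$ near $\hat\vartheta$. Each zero accounts for at most $2^L$ solutions, which contradicts Step~1.

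\textbf{Step 3: $\hat\Pi\not\equiv0$.}
If $\hat F_k$ is constant, the root is $\vartheta\hat F_k$. Otherwise $z/\hat F_k(z)$ rises from $0$ to a nondegenerate maximum and then decreases to $0$, with no other critical point on $(0,\infty)$. Thus for real $\vartheta$ just below $\hat\vartheta$, the roots in question are real and simple. They continue analytically to $(0,\hat\vartheta)$ and tend to $0$ or $+\infty$ as $\vartheta\downarrow0$. Each factor of $\hat\Pi$ therefore continues to an analytic function with limit $-\hat\beta$ or $+\infty$, and none vanishes identically.
\end{proof}

\begin{theorem}[Sharp Cluster Count]\label{thm:count}
\emph{(Requires: Condition~\ref{cond:main}; any $\beta>0$.)}
For all $n$ and $H$, almost every trajectory of \eqref{eq:flow} converges to a configuration with at most $\max(H+1,K_0)$ clusters.

For $n\ge H+1$, let $K^*$ be the largest number of limiting clusters that occurs for a set of initial data of positive measure. There are absolute constants $c,C$ such that
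\[
K^*=\begin{cases}
1,&\beta\le1,\\
(1+o(1))\,e^\beta,&\beta\le\log H,\ \beta\to\infty,\\
H+1,&\log H+1\le\beta\le c\sqrt H,\\
H,&\beta\ge C\sqrt H .
\end{cases}
\]
In particular, for all sufficiently large $H$, the maximum over $n$ and $\beta$ is exactly $H+1$.
\end{theorem}

\begin{proof}
The first claim combines Theorem~\ref{thm:class} with Proposition~\ref{prop:bounded}. The upper bounds on $K^*$ come from Theorems~\ref{thm:capacity} and~\ref{thm:class}. In the last range, Theorem~\ref{thm:class}(c) excludes generalists.

The lower bounds come from Theorem~\ref{thm:sharp}. In the second range, take $\ell=\lfloor(1-\delta)e^\beta\rfloor$ with $\delta$ arbitrarily small. In the last two, take $\ell=H$ and $\delta=1/2$. For $c$ small and $C$ large, these two ranges force $\beta\ge\max(\beta_0,\beta_{1/2})$ and $H\le e^\beta/2$, and the third also forces $H\ge(54\beta)^2$.
\end{proof}

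\section{Conclusion}\label{sec:conclusion}

For orthogonal projection heads and $\beta\ge\beta_0$, the single cluster of the one-head theory is replaced by one cluster per surviving head and at most one more. The radial shadows set the number of survivors: their reciprocals sum to less than one, and all but at most $16$ surviving heads use at least $(1-o(1))e^{-\beta}$ of that sum each. Keeping all $H$ heads alive therefore takes $\beta\ge\log H-o(1)$, and this threshold is sharp. Adding tokens raises neither the capacity nor the bound on the number of clusters.

These statements concern the tied, orthogonal model and the two flows in \eqref{eq:flow}. We have not made $\beta_0$ or $K_0$ explicit.

\section{Open Problems}\label{sec:open}

\begin{openproblem}[Intermediate temperatures]
Does $K\le L+1$ hold for $1<\beta<\beta_0$? In this range we prove only $L\le K\le K_0$. A positive answer would give the bound $H+1$ for every $H$ at every temperature.
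\end{openproblem}

\begin{openproblem}[Typical initial data]
Theorem~\ref{thm:count} identifies the largest count that occurs with positive probability. What is the law of $L$ when the tokens start independent and uniform on the sphere?
\end{openproblem}

\begin{openproblem}[Beyond orthogonal projections]
Ray collapse uses rotations that act on one head and fix the others. Which parts of Theorem~\ref{thm:class} survive when the subspaces overlap, or when each head is divided by its own partition function?
\end{openproblem}

\end{document}
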